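\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm,mathrsfs}

\def\RR{\mathbb{R}}
\def\Ex{\mathsf{E}}
\def\var{\mathsf{var}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\ub{\mathbf{u}}
\def\ab{\mathbf{a}}
\def\Xb{\mathbf{X}}
\def\Yb{\mathbf{Y}}
\def\Rb{\mathbf{R}}
\def\Fb{\mathbf{F}}
\def\Ib{\mathbf{I}}
\def\Ab{\mathbf{A}}
\def\Mb{\mathbf{M}}
\def\Nb{\mathbf{N}}
\def\Tb{\mathbf{T}}
\def\SB{{\mathscr B}}
\def\SN{{\mathcal N}}
\def\SO{{\mathcal O}}
\def\dd{\mathrm{d}}
\def\ee{\mathrm{e}}
\def\me{\epsilon}
\def\ml{\lambda}
\def\ms{\sigma}
\def\ma{\alpha}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
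\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Non-asymptotic quantisation of log-concave distributions:\\ a dimension-free Zador theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zador's theorem gives the asymptotic distortion of an optimal $n$-point quantiser in $\RR^d$ when $d$ is fixed. It does not say how large $n$ must be when $d$ is large. We answer this question for the class of all log-concave distributions. In the isotropic case, the relative error of Zador's formula is at most $C\ml^{-2/3}\log(2\ml)$, where $\ml=n^{1/d}$ and $C$ depends only on the order $s$ of the distortion. A general covariance matrix only changes the definition of $\ml$. For $\ml\leq c\,d/\log d$ the error is at most $C/\ml$, and for $s\geq2$ the hypercube attains this order. Super-exponential growth of $n$ is thus necessary and sufficient for the formula to hold uniformly as $d\to\infty$. The main tool is a new entropy inequality: adding $\SN(0,\me^2\Ib_d)$ noise to an isotropic log-concave vector increases its entropy by at most $77\,\me\,d$. In particular, the Shannon lower bound is tight at small distortion, uniformly in the dimension.
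\end{abstract}

{\bf keywords:} quantisation, distortion, log-concave distribution, Zador's theorem, entropy, stochastic localisation

\section{Introduction}

Let $\mu$ be a probability measure on $\RR^d$ with density $\varphi$, let $s\geq1$, and let $D^*_{\mu,s}(n)$ be the smallest value of $\Ex\{\min_i\|U-\xb_i\|^s\}$, $U\sim\mu$, that can be reached with $n$ points $\xb_i$. Under a moment condition, Zador's theorem \cite{Zador82,GrafL2000} asserts that $D^*_{\mu,s}(n)/Z_{\mu,s}(n)\to1$ as $n\to\infty$, where
\begin{equation}\label{Zador}
Z_{\mu,s}(n)=Q_{d,s}\,n^{-s/d}\left(\int\varphi^{d/(d+s)}\right)^{(d+s)/d}
\end{equation}
and $Q_{d,s}$ is a constant whose value is in general unknown. Pronzato and Zhigljavsky \cite{PZ2026a,PZ2026b} point out that this statement is informative only if $n^{1/d}$ is large. For spherically symmetric $\mu$, they show that good random quantisers behave differently according as $n$ grows sub-exponentially, exponentially or super-exponentially with $d$; the hypercube is studied in \cite{PZ2026c}. This raises the converse question: is a large value of $n^{1/d}$ \emph{enough}, whatever the dimension and the shape of $\mu$?

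There is good reason for doubt. Proofs of Zador's theorem use the fact that $\varphi$ is almost constant on regions containing many quantisation cells. If $\mu$ is uniform in a convex body and has identity covariance, a typical point is at distance $\SO(1/\sqrt d)$ from the boundary, whereas the cells have radius of order $\sqrt d\,n^{-1/d}$. Unless $n^{1/d}$ is at least of order $d$, the density is far from constant even at the scale of one cell.

We show that the answer is nevertheless positive for all log-concave distributions. For each $s\geq1$ there is a constant $C$ such that, for all $d\geq2$, all $n\geq1$ and all isotropic log-concave $\mu$ on $\RR^d$,
\begin{equation}\label{main}
-\,C\,\frac{\log m}{m}\ \leq\ \frac{D^*_{\mu,s}(n)}{Z_{\mu,s}(n)}-1\ \leq\ C\left(\frac1\ml+\frac1m\right),\qquad m=\max\{d,\ml^{2/3}\}\,,
\end{equation}
where $\ml=n^{1/d}$; see Theorem~\ref{T:main}, which covers arbitrary covariance matrices. Both sides tend to zero as $\ml\to\infty$, uniformly in $d$. No symmetry, independence or smoothness is assumed, and \eqref{main} involves the true optimal quantisers and the true constant $Q_{d,s}$. For $s\geq2$ and $\ml\leq c\,d/\log d$, the worst-case error has exact order $1/\ml$ (Corollary~\ref{C:regimes}). In high dimension, the number of points that guarantees a relative accuracy $\varepsilon$ therefore lies between $(c/\varepsilon)^d$ and $(C/\varepsilon)^d$.

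The result rests on the inequality $h(U+\me G)\leq h(U)+77\,\me\,d$ for the differential entropy $h$, with $G$ standard normal (Theorem~\ref{T:entropy}). Its proof uses Eldan's stochastic localisation \cite{Eldan2013} and Letwin's variance bound for quadratic forms \cite{Letwin2026}.

To our knowledge, no earlier result gives a vanishing relative error uniformly in the dimension over such a class. Non-asymptotic bounds of Pierce type \cite{GrafL2000,LuschgyP2008} have the correct rate in $n$ but not the correct constant. Remainder estimates for the related problem of polytopal approximation \cite{Boroczky2000,Gruber2002} concern a fixed smooth body in a fixed dimension. The slicing theorem \cite{KlartagL2025} determines \eqref{Zador} from the covariance of $\mu$, but only up to a constant factor. Earlier entropy inequalities are discussed in Remark~\ref{R:entropy}.

\medskip
Section~\ref{S:basic} collects definitions and standard facts, and Section~\ref{S:entropy} proves the entropy inequality. Section~\ref{S:random} uses it to analyse random quantisers, which suffice as long as $\ml=\SO(d^{3/2})$, and treats the hypercube. Section~\ref{S:fine} compares $\mu$ with optimal quantisers of the Lebesgue measure; this gives the lower bounds, and the upper bound for larger $\ml$. The pieces are assembled in Section~\ref{S:main}, and Section~\ref{S:conclusion} concludes.

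\medskip
Throughout, $d\geq2$ and $s\geq1$. The letters $c,C,C_0,\ldots$ denote positive constants depending \emph{only on $s$}; $c$ and $C$ may change at each occurrence. We write $\SB_d(\xb,r)$ for the closed Euclidean ball, $\SB_d(r)$ when it is centred at the origin, $|S|$ for the volume of $S$, and $\omega_d=|\SB_d(1)|$. A distribution is isotropic if it has zero mean and covariance $\Ib_d$. The vector $G\sim\SN(0,\Ib_d)$ is independent of everything else.

\section{Distortion, resolution and log-concavity}\label{S:basic}

\subsection{Definitions and basic properties}

The $(\mu,s)$-distortion of a finite set $\Xb$ is $D_{\mu,s}(\Xb)=\Ex\{\dist^s(U,\Xb)\}$, with $U\sim\mu$, and $D^*_{\mu,s}(n)$ is its infimum over sets with at most $n$ points. We abbreviate $D^*=D^*_{\mu,s}(n)$, $Z=Z_{\mu,s}(n)$, $Q=Q_{d,s}$ and $\ma=d/(d+s)$. Zador's bounds (see \cite{Zador82} and \cite[Sects.~8 and 9]{GrafL2000}) and Stirling's formula give
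\begin{equation}\label{Q}
\frac{d}{d+s}\leq Q\,\omega_d^{s/d}\leq\Gamma(1+s/d)\,,\qquad
1\leq\omega_d^{-1/d}\sqrt{\frac{2\pi\ee}{d}}\leq1+C\,\frac{\log d}{d}\,.
\end{equation}
From now on $\varphi$ is log-concave, and we use its upper semicontinuous version.

\begin{definition}\label{D:resolution}
Let $\ms_1^2\leq\cdots\leq\ms_d^2$ be the eigenvalues of the covariance matrix $\Sigma$ of $\mu$, and let $\bar\ms=(\ms_1\cdots\ms_d)^{1/d}$. The \emph{resolution} associated with $\mu$ and $n$ is
\[
\ml=n^{1/d}\,\ms_1/\bar\ms\,.
\]
\end{definition}

Thus $\ml=n^{1/d}$ in the isotropic case. Neither $\ml$ nor $D^*/Z$ is changed by translating or dilating $\mu$. \emph{We always assume that $\Ex\{U\}=0$ and $\ms_1=1$}, so that $\Sigma\succeq\Ib_d$ and $n=(\ml\bar\ms)^d\geq\ml^d$.

Let $h(U)=-\int\varphi\log\varphi$. Jensen's inequality gives $(\int\varphi^\ma)^{1/\ma}\geq\ee^{s\,h(U)/d}$, so that
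\begin{equation}\label{Z-entropy}
Z\geq\frac{d}{d+s}\,(n\omega_d)^{-s/d}\,\ee^{s\,h(U)/d}\,.
\end{equation}
We shall also use the following bound from \cite{FradeliziMW2016}. If $Y$ has a log-concave density $\ee^{-W}$ on $\RR^d$, then
\begin{equation}\label{FMW}
\Ex\{\ee^{tW(Y)}\}\leq\ee^{t\,h(Y)}\,\ee^{-td}\,(1-t)^{-d}\,,\qquad0\leq t<1\,.
\end{equation}

\subsection{Two standard lemmas}

Write $\varphi=\varphi_{\max}\,\ee^{-V}$, where $V:\RR^d\to[0,\infty]$ is convex with minimum zero. Set $J(p)=\int\ee^{-pV}$ and $J=J(\ma)$, so that
\begin{equation}\label{Z-J}
Z=Q\,n^{-s/d}\,\varphi_{\max}\,J^{1+s/d}\,.
\end{equation}
Estimates of the following kind are well known; see, e.g., \cite{LovaszV2007}.

\begin{lemma}\label{L:basic}
(i) For $p>0$, $\theta\in(0,1]$ and $v\in\RR$, we have $J(\theta p)\leq\theta^{-d}J(p)$ and
\begin{equation}\label{tail}
\int_{\{V\geq v\}}\ee^{-pV}\leq\theta^{-d}\,\ee^{-(1-\theta)pv}\,J(p)\,.
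\end{equation}
(ii) $J^{1/d}\leq C\bar\ms$.\\
(iii) $V\leq4d$ on $\SB_d(1/4)$.
\end{lemma}

\begin{proof}
If $V(\xb_0)=0$, convexity gives $V(\xb_0+\theta\zb)\leq\theta V(\xb_0+\zb)$. Integration in $\zb$ yields $J(\theta p)\leq\theta^{-d}J(p)$, and \eqref{tail} follows from Markov's inequality. For (ii), the normal distribution maximises entropy for a given covariance, so
\[
J\leq\ma^{-d}J(1)\leq\ee^s/\varphi_{\max}\leq\ee^{s+h(U)}\leq\ee^s(2\pi\ee)^{d/2}\bar\ms^d\,.
\]
For (iii), by \eqref{tail} the complement of the closed convex set $K=\{V\leq4d\}$ has $\mu$-measure at most $2^d\ee^{-2d}<0.08$. If $K$ does not contain $\SB_d(1/4)$, it is disjoint from a half-space $\{\ub^\top\xb\geq1/4\}$ with $\|\ub\|=1$. The variable $\ub^\top U$ is centred and log-concave, with variance at least one. It is therefore nonnegative with probability at least $1/\ee$, and its density is at most one \cite[Lemmas~5.4 and 5.5]{LovaszV2007}. The half-space has measure at least $1/\ee-1/4>0.11$, a contradiction.
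\end{proof}

Exceptional events will be handled by a coarse product grid.

\begin{lemma}\label{L:grid}
For every $p\geq2$ there is a set $\Fb_p$ with at most $n\ml^{-d}$ points such that $\Ex\{\dist^p(U,\Fb_p)\}\leq C(p)\,d^{p/2}$, where $C(p)$ depends only on $p$.
\end{lemma}

\begin{proof}
Pierce's lemma, in the form \cite[Lemma~1]{LuschgyP2008}, states that a real random variable $\xi$ can be quantised with $k\geq1$ points and $L_p$-error at most $C(p)\|\xi\|_{p+1}/k$. Apply it with $k=\lfloor\ms_i\rfloor$ to the $i$-th coordinate $U_i$ of $U$ in an eigenbasis of $\Sigma$. Log-concavity gives $\|U_i\|_{p+1}\leq C(p)\ms_i$, so each coordinate has $L_p$-error at most $C(p)$. The product grid has at most $\bar\ms^d=n\ml^{-d}$ points, and Minkowski's inequality in $L_{p/2}$ gives the bound.
\end{proof}

\section{Entropy of a smoothed log-concave distribution}\label{S:entropy}

\subsection{The covariance process of stochastic localisation}

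Letwin \cite[Th.~1.2]{Letwin2026} proved that, for every isotropic log-concave vector $\xi$ and every symmetric matrix $\Nb$,
\begin{equation}\label{Letwin}
\var\{\xi^\top\Nb\xi\}\leq8\,\tr\Nb^2\,.
\end{equation}
This is the quadratic case of the Kannan--Lov\'asz--Simonovits conjecture; the general case (see \cite{BizeulKL2026}) is not needed here. With $\Tb_k=\Ex\{\xi_k\,\xi\xi^\top\}$, it implies
\begin{equation}\label{third}
\sum_{k=1}^d(\tr\Nb\Tb_k)^2\leq8\,\tr\Nb^2\,,\qquad
\sum_{k=1}^d\tr(\Nb\Tb_k\Nb\Tb_k)\leq8\,\tr\Nb^2\,.
\end{equation}
Indeed, the first bound is Bessel's inequality for the orthonormal variables $\xi_k$. For a unit vector $\ub$, apply it to $\Nb_\ub=\sum_ku_k\Tb_k$ to get $\tr\Nb_\ub^2=\sum_ku_k\tr\Nb_\ub\Tb_k\leq(8\tr\Nb_\ub^2)^{1/2}$. By symmetry of third moments, $\sum_k\|\Tb_k\ub\|^2=\tr\Nb_\ub^2\leq8$. Hence $\sum_k\Tb_k^2\preceq8\,\Ib_d$, and the second bound follows from $\tr(\Nb\Tb_k\Nb\Tb_k)\leq\tr(\Nb^2\Tb_k^2)$.

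Suppose that $\mu$ is isotropic and compactly supported, and let $(B_t)$ be a standard Brownian motion in $\RR^d$. Eldan \cite[Sect.~2]{Eldan2013} constructed random log-concave probability densities $(\varphi_t)_{t\geq0}$, with means $\ab_t$ and invertible covariance matrices $\Ab_t$, such that $\varphi_0=\varphi$, $\Ex\{\varphi_t\}=\varphi$ and
\[
\dd\varphi_t(\xb)=\varphi_t(\xb)\,(\xb-\ab_t)^\top\Ab_t^{-1/2}\,\dd B_t\,.
\]
The processes $\ab_t$ and $\Ab_t$ are bounded, start at $0$ and $\Ib_d$, and satisfy
\begin{equation}\label{SL}
\dd\ab_t=\Ab_t^{1/2}\,\dd B_t\,,\qquad
\dd\Ab_t=\sum_{k=1}^d\Ab_t^{1/2}\,\Tb_k\,\Ab_t^{1/2}\,\dd B_{t,k}-\Ab_t\,\dd t\,.
\end{equation}
Here the $\Tb_k$ are computed for the isotropic image of $\varphi_t$ under $\xb\mapsto\Ab_t^{-1/2}(\xb-\ab_t)$, so that \eqref{third} holds at all times.

The next lemma says that $\Ab_t$ is unlikely to be small on a fixed subspace, with a bound that is exponential in the dimension of the subspace.

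\begin{lemma}\label{L:Laplace}
For every deterministic matrix $0\preceq\Mb\preceq\Ib_d$ and every $t\in[0,1/9]$,
\[
\Ex\left\{\exp(-\tr\Mb\Ab_t)\right\}\leq\exp\left(-\tfrac14\,\tr\Mb\right).
\]
\end{lemma}

\begin{proof}
For $r\in[0,t]$, define
\begin{align*}
\Phi_r&=\log\det(\Ib_d+\Mb^{1/2}\Ab_r\Mb^{1/2})\,,\\
\Nb_r&=\Ab_r^{1/2}\Mb^{1/2}(\Ib_d+\Mb^{1/2}\Ab_r\Mb^{1/2})^{-1}\Mb^{1/2}\Ab_r^{1/2}\,.
\end{align*}
If the $\nu_i$ are the eigenvalues of $\Mb^{1/2}\Ab_r\Mb^{1/2}$, those of $\Nb_r$ are $\nu_i/(1+\nu_i)$. Therefore
\[
\tr\Nb_r^2\leq\tr\Nb_r\leq\Phi_r\leq\tr\Mb\Ab_r\,.
\]
From \eqref{SL} and It\^o's formula,
\[
\dd\Phi_r=\sum_k\tr(\Nb_r\Tb_k)\,\dd B_{r,k}-\Big[\tr\Nb_r+\frac12\sum_k\tr(\Nb_r\Tb_k\Nb_r\Tb_k)\Big]\dd r\,.
\]
By \eqref{third}, the drift is at least $-5\Phi_r$ and the quadratic variation grows at rate at most $8\Phi_r$. Put $\theta_r=\ee^{9(r-t)}\leq1$. The bounded process $\exp(-\theta_r\Phi_r)$ has drift at most
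\[
\exp(-\theta_r\Phi_r)\,\Phi_r\,(-9\theta_r+5\theta_r+4\theta_r^2)\leq0\,,
\]
and is a supermartingale. Thus $\Ex\{\ee^{-\tr\Mb\Ab_t}\}\leq\Ex\{\ee^{-\Phi_t}\}\leq\exp(-\Phi_0/\ee)$. Finally, $\Phi_0\geq(\log2)\tr\Mb$ and $(\log2)/\ee>1/4$.
\end{proof}

\subsection{A linear bound on the entropy increase}

\begin{theorem}\label{T:entropy}
If $U$ is log-concave in $\RR^d$ with covariance $\Sigma\succeq\Ib_d$, then
\[
h(U+\me G)\leq h(U)+77\,\me\,d\qquad\mbox{for all }\me>0\,.
\]
\end{theorem}

By convexity, adding the noise $\me\ab_t$ costs at most $\me d$ in relative entropy. We shall exchange this noise continuously for Gaussian noise. The exchange could fail if the directions where $\Ab_t$ is small were aligned with those where the log-density is strongly curved. Lemma~\ref{L:Laplace} bounds this alignment by the very relative entropy that is being estimated, and the argument closes with Gr\"onwall's inequality.

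\begin{proof}
\emph{Reductions.} Write $U=\Sigma^{1/2}U_0$ with $U_0$ isotropic. Adding an independent vector increases entropy, so
\[
h(U+\me G)-h(U)=h(U_0+\me\Sigma^{-1/2}G)-h(U_0)\leq h(U_0+\me G)-h(U_0)\,.
\]
We may thus take $U$ isotropic. Entropy is continuous along a weakly convergent sequence of log-concave distributions with non-degenerate limit, since the densities converge almost everywhere under a common exponential envelope \cite[Lemma~1 and Prop.~2]{CuleS2010}. Conditioning on large balls and renormalising, we may also take $U$ bounded. For the same reason, $H(\me)=h(U+\me G)$ tends to $h(U)$ as $\me\to0$.

\emph{An interpolation.} Fix $\me>0$ and let $\ee^{-W}$ be the density of $Y=U+\me G$. The function $W$ is smooth and convex, and $\nabla^2W(\yb)=\me^{-2}\Ib_d-\me^{-4}\,\mathsf{cov}\{U\,|\,Y=\yb\}$. Hence
\[
\Mb(\yb)=\frac{\me^2}{(1+\me)^2}\,\nabla^2W(\yb)\quad\mbox{satisfies}\quad0\preceq\Mb(\yb)\preceq\Ib_d\,.
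\]
Take $Y$, the localisation process of $\mu$ and a second Brownian motion $(B'_u)$ mutually independent. For $t,u\geq0$, define
\[
Y_{t,u}=\frac{Y+\me\,\ab_t+\me\,B'_u}{1+\me}\,,\qquad
\Psi(t,u)=\Ex\{W(Y_{t,u})\}-h(Y)+d\log(1+\me)\,.
\]
As $\nabla^2W$ and $\Ab_t$ are bounded and continuous, It\^o's formula shows that $\Psi$ is continuously differentiable, with
\begin{equation}\label{derivatives}
\partial_t\Psi=\tfrac12\,\Ex\{\tr\Mb(Y_{t,u})\Ab_t\}\,,\qquad
\partial_u\Psi=\tfrac12\,\Ex\{\tr\Mb(Y_{t,u})\}\,.
\end{equation}

\emph{A differential inequality.} Given $\zeta=(\ab_t,\Ab_t,B'_u)$, the vector $Y_{t,u}$ is a translate of $Y/(1+\me)$ and has entropy $h(Y)-d\log(1+\me)$. So $\Psi(t,u)$ is exactly the relative entropy of the distribution of $(Y_{t,u},\zeta)$ with respect to that of the independent pair $(Y,\zeta)$. Consider the bounded function
\[
f(\yb,\zeta)=\tfrac14\tr\Mb(\yb)-\tr\Mb(\yb)\Ab_t\,.
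\]
For $t\leq1/9$, Lemma~\ref{L:Laplace} applied conditionally on $Y$ gives $\Ex\{\ee^{f(Y,\zeta)}\}\leq1$. The Donsker--Varadhan inequality then yields $\Ex\{f(Y_{t,u},\zeta)\}\leq\Psi(t,u)$. By \eqref{derivatives}, this reads
\[
\tfrac14\,\partial_u\Psi-\partial_t\Psi\leq\tfrac12\,\Psi\,.
\]
The function $g(r)=\Psi(1/9-r,r/4)$ thus satisfies $g'\leq g/2$ on $[0,1/9]$, and
\begin{equation}\label{Gronwall}
\Psi(0,1/36)\leq\ee^{1/18}\,\Psi(1/9,0)\,.
\end{equation}

\emph{The two endpoints.} Since $\ab_t$ is the mean of $\varphi_t$ and $\Ex\{\varphi_t\}=\varphi$, Jensen's inequality gives $\Ex\{W(\ab_t)\}\leq\Ex\{W(U)\}\leq\Ex\{W(Y)\}=h(Y)$. As $Y_{t,0}$ is a convex combination of $Y$ and $\ab_t$, we get $\Psi(t,0)\leq d\log(1+\me)\leq\me d$. At the other end, Gibbs' inequality $\Ex\{W(Y_{0,u})\}\geq h(Y_{0,u})$ gives
\[
\Psi(0,u)\geq h(Y+\me B'_u)-h(Y)=H(\me\sqrt{1+u})-H(\me)\,.
\]
With $\eta=\sqrt{37}/6$, \eqref{Gronwall} becomes $H(\eta\me)-H(\me)\leq\ee^{1/18}\,\me d$, for every $\me>0$. Summing this over $\me\eta^{-1},\me\eta^{-2},\ldots$, we obtain
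\[
H(\me)-h(U)\leq\frac{\ee^{1/18}}{\eta-1}\,\me d<77\,\me d\,.\qedhere
\]
\end{proof}

Taking $\me=1$ for the isotropic vector $U_0$ gives $h(U_0)\geq h(G)-77d$, which is the entropic form of the slicing theorem \cite{KlartagL2025}. Since $h(U)=h(U_0)+d\log\bar\ms$, \eqref{Q} and \eqref{Z-entropy} imply
\begin{equation}\label{Z-lower}
Z\geq c\,d^{s/2}\,\ml^{-s}\,.
\end{equation}

The theorem also controls the rate-distortion function $R(\me)$, defined as the infimum of the mutual information $I(U;Y)$ subject to $\Ex\{\|U-Y\|^2\}\leq d\me^2$.

\begin{corollary}\label{C:SLB}
Under the assumptions of Theorem~\ref{T:entropy}, for all $\me>0$,
\[
0\leq\frac1d\left[R(\me)-h(U)+\frac d2\log(2\pi\ee\,\me^2)\right]\leq77\,\me\,.
\]
\end{corollary}

\begin{proof}
The left inequality is the Shannon lower bound. For the right one, take $Y=U+\me G$, for which $I(U;Y)=h(U+\me G)-h(\me G)$.
\end{proof}

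\begin{remark}\label{R:entropy}
For a fixed source, the gap in Corollary~\ref{C:SLB} tends to zero with $\me$ \cite{LinderZ1994}. Rates are known under bounds on the gradient of $\log\varphi$ \cite{Kostina2017}, which exclude convex bodies. For log-concave sources, the bounds of \cite{MarsigliettiK2018} and the reverse entropy power inequality of \cite{BobkovM2012}, combined with the slicing theorem, give a gap that is bounded but does not vanish as $\me\to0$.

The convexity bound on $\Psi(t,0)$ is the argument of Cover and Zhang \cite{CoverZ1994}. The martingale $\ab_t$ was used to compare log-concave and normal vectors in \cite{EldanL2014,BizeulK2025}; see \cite{Harge2026} for related recent estimates. A comparison valid for all convex functions must lose a factor $\sqrt{\log d}$, as the hypercube and the maximum norm show. The relative entropy argument is what avoids this loss.
\fin
\end{remark}

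\section{Random quantisers and the term $1/\ml$}\label{S:random}

\subsection{Sampling from a smoothed version of $\mu$}

We follow the approach of \cite[Sect.~2]{PZ2026a} and compute the expected distortion of i.i.d.\ points from the probability that one of them falls in a given ball. Convexity takes the place of spherical symmetry.

\begin{proposition}\label{P:random}
There is an absolute constant $\gamma\geq2$ with the following property. Let $\ml\geq\gamma$ and $d\geq2s$, let $\Fb=\Fb_{2s}$, and let $\Rb$ consist of $n'=n-\#\Fb$ independent copies of $U+(\gamma/\ml)\,G$. Then
\[
\Ex\{D_{\mu,s}(\Rb\cup\Fb)\}\leq Z\left[1+C\left(\frac1\ml+\frac1d+\ml^s\ee^{-d}\right)\right].
\]
\end{proposition}

\begin{proof}
Note that $n'\geq n/2$. Put $\me=\gamma/\ml\leq1$ and $r_0=\me\,\Ex\{\|G\|\}$. Let $\ee^{-W}$ be the density of $Y=U+\me G$, and let $\overline W(\xb)=\Ex\{W(\xb+\me G)\}$.

For $\Theta$ uniform on the unit sphere, $t\mapsto\Ex\{W(\xb+t\Theta)\}$ is even and convex. It is therefore nondecreasing for $t\geq0$, and its value at $r_0$ is at most $\overline W(\xb)$. So for $r\leq r_0$ the average of $W$ over $\SB_d(\xb,r)$ is at most $\overline W(\xb)$. By Jensen's inequality, $Y$ falls in this ball with probability at least $\omega_dr^d\ee^{-\overline W(\xb)}$, and hence
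\begin{equation}\label{cdf}
\Pr\{\dist(\xb,\Rb)>r\}\leq\exp\left(-n'\omega_d\,r^d\,\ee^{-\overline W(\xb)}\right),\qquad r\leq r_0\,.
\end{equation}
Multiply by $s\,r^{s-1}$ and integrate in $r$, then integrate in $\xb$ with respect to $\mu$. Using $\Ex\{\ee^{t\overline W(U)}\}\leq\Ex\{\ee^{tW(Y)}\}$ and \eqref{FMW} with $t=s/d$, we get, for $U$ independent of $\Rb$,
\begin{align*}
\Ex\{\min[\dist(U,\Rb),r_0]^s\}
&\leq\Gamma(1+s/d)\,(n'\omega_d)^{-s/d}\,\Ex\{\ee^{s\overline W(U)/d}\}\\
&\leq(1+C/d)\,(n\omega_d)^{-s/d}\,\ee^{s\,h(Y)/d}\,.
\end{align*}
By Theorem~\ref{T:entropy} and \eqref{Z-entropy}, this is at most $(1+C/d)\,\ee^{77s\me}\,Z$.

It remains to treat the event $\dist(U,\Rb)>r_0$. From \eqref{cdf}, the bound $\ee^{-x}\leq x^{-1/2}$ and \eqref{FMW} with $t=1/2$, its probability is at most
\[
2^d\,\big[\ee^{h(Y)}/(n'\omega_dr_0^d)\big]^{1/2}\,.
\]
The covariance of $Y$ is at most $2\Sigma$, so $\ee^{h(Y)}\leq(4\pi\ee)^{d/2}\bar\ms^d$. Also $n'\omega_dr_0^d\geq(c'\gamma\bar\ms)^d$ for an absolute constant $c'>0$. We can therefore fix $\gamma$ so that the probability is at most $\ee^{-2d}$. On this event we use the points of $\Fb$. By the Cauchy--Schwarz inequality, Lemma~\ref{L:grid} and \eqref{Z-lower}, its contribution is at most $Cd^{s/2}\ee^{-d}\leq C\ml^s\ee^{-d}Z$.
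\end{proof}

\subsection{$\mu$ is uniform in a hypercube}

The term $1/\ml$ cannot be reduced by any choice of points. The proof is an instance of the classical dual bound of rate-distortion theory.

\begin{proposition}\label{P:cube}
Let $s\geq2$ and let $\mu$ be uniform in $[-\sqrt3,\sqrt3]^d$. For all $n\geq1$,
\[
\frac{D^*}{Z}\geq1+\frac c\ml-C\,\frac{\log d}{d}\,.
\]
\end{proposition}

\begin{proof}
Put $\tau=(6/\pi\ee)^{1/2}/\ml<\sqrt3/2$ and $a=\Pr\{G_1>3\}/2$. Define $g$ on $[-\sqrt3,\sqrt3]$ to be $1+2a$ within distance $\tau$ of an endpoint, $1-a$ at distance between $\tau$ and $2\tau$, and $1$ elsewhere. Let $\phi_\tau$ be the density of $\SN(0,\tau^2)$. We claim that
\begin{equation}\label{dual}
\int_{-\sqrt3}^{\sqrt3}g(x)\,\phi_\tau(x-y)\,\dd x\leq1\qquad\mbox{for all }y\in\RR\,.
\end{equation}
The integral equals $1+k(z_-)+k(z_+)$, where $z_\pm=(\sqrt3\pm y)/\tau$ and
\[
k(z)=-\Pr\{G_1>z\}+a\int_0^1\left[2\phi_1(t-z)-\phi_1(t+1-z)\right]\dd t\,.
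\]
For $z\leq3$, $k(z)\leq0$ by the choice of $a$. For $z>3$ the integrand is negative, because $\phi_1(t+1-z)/\phi_1(t-z)=\ee^{z-t-1/2}>2$. This proves \eqref{dual}.

Multiply \eqref{dual} over the $d$ coordinates, sum over the points of a set $\Xb$ with $\#\Xb\leq n$, and keep only the nearest point in the sum. We obtain
\[
n\geq\left(\frac{12}{2\pi\tau^2}\right)^{d/2}\Ex\Big\{\ee^{-\dist^2(U,\Xb)/(2\tau^2)}\prod_{i=1}^dg(U_i)\Big\}\,.
\]
The first factor equals $n\,\ee^{d/2}$. Also $\Ex\{\log g(U_1)\}=c'\tau$, with $c'=\log[(1+2a)(1-a)]/\sqrt3>0$. Jensen's inequality gives $D_{\mu,2}(\Xb)\geq d\tau^2(1+2c'\tau)$, so $D_{\mu,s}(\Xb)\geq(d\tau^2)^{s/2}(1+2c'\tau)$. On the other hand, \eqref{Q} gives $Z\leq(d\tau^2)^{s/2}(1+C\log d/d)$.
\end{proof}

\section{Comparison with optimal quantisers of the Lebesgue measure}\label{S:fine}

The bounds \eqref{Q} determine $Q$ only up to a factor $1+\SO(1/d)$. To reach a higher accuracy, we work with the configurations that define $Q$.

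\subsection{Quantisation of an arbitrary bounded set}

For $S\subset\RR^d$, write $S^{+r}=S+\SB_d(r)$ and $S^{-r}=\{\xb:\SB_d(\xb,r)\subset S\}$. To a density of $\rho$ points per unit volume we associate a distortion and a length,
\[
q(\rho)=Q\,\rho^{-s/d}\,,\qquad r(\rho)=8s\,(\rho\,\omega_d)^{-1/d}\,.
\]
The proof of the next lemma uses a penalised criterion, as in \cite{GrayLL2002}, and the absence of large holes in optimal configurations, as in \cite{Gruber2004}. The point is that the constants do not depend on $d$.

\begin{lemma}\label{L:set}
Let $S$ be a bounded Borel set, let $\rho>0$, and put $q=q(\rho)$, $r=r(\rho)$.\\
(i) For every finite set $\Xb\neq\emptyset$,
\[
\int_S\left[1-\frac{\dist^s(\xb,\Xb)}{q}\right]\dd\xb\leq\frac sd\left[\frac{\#(\Xb\cap S^{+r})}{\rho}-|S^{-r}|\right].
\]
(ii) For every $\eta>0$ there is a random finite set $\Yb$ such that
\[
\Ex\{\dist^s(\xb,\Yb)\}\leq(1+\eta)\,q\ \mbox{ for all }\xb\in S\,,\qquad
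\Ex\{\#\Yb\}\leq(1+\eta)\,\rho\,|S^{+r}|\,,
\]
and such that every realisation satisfies $\#\Yb\leq Cd\,\rho\,|S^{+2r}|$.
\end{lemma}

\begin{proof}
Let $\beta=sq/(d\rho)$ and $\Omega=[0,R]^d$ with $R\geq r$. Let $\Lambda$ minimise
\begin{equation}\label{penalised}
\int_\Omega\min[\dist(\xb,\Lambda),r]^s\,\dd\xb+\beta\,\#\Lambda
\end{equation}
over all finite subsets of $\RR^d$. By projection onto $\Omega$ and compactness, a minimiser exists with $\Lambda\subset\Omega$.

We first show that $\dist(\cdot,\Lambda)<r$ on $\Omega$. Otherwise, add a point $\zb\in\Omega$ with $\dist(\zb,\Lambda)\geq r$. The set $\Omega\cap\SB_d(\zb,r/4)$ has volume at least $\omega_d(r/8)^d\geq1/\rho$. On this set the integrand decreases by at least
\[
(3r/4)^s-(r/4)^s\geq(r/2)^s=(4s)^s(\rho\omega_d)^{-s/d}>sq\,,
\]
where we used \eqref{Q} and $\Gamma(1+s/d)\leq s^s$. The gain exceeds $\beta$, a contradiction.

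Consequently $\Lambda$ also minimises \eqref{penalised} without the truncation, and $\#\Lambda\to\infty$ as $R\to\infty$. By Zador's theorem for the cube, the best value of the untruncated criterion with $tR^d\to\infty$ points is $R^d[(1+o(1))\,Qt^{-s/d}+\beta t]$. The function $Qt^{-s/d}+\beta t$ has its unique minimum at $t=\rho$ and is unbounded at $0$ and $\infty$. Hence
\begin{equation}\label{limits}
R^{-d}\,\#\Lambda\to\rho\,,\qquad R^{-d}\int_\Omega\dist^s(\xb,\Lambda)\,\dd\xb\to q\,,\qquad R\to\infty\,.
\end{equation}

(i) Let $\Xb'=\Xb\cap S^{+r}$. For $\zb\in\RR^d$, delete from $\Lambda$ its points in $\zb+S^{-r}$ and add the points of $\zb+\Xb'$. A point of $\Omega\setminus(\zb+S)$ keeps its nearest neighbour in $\Lambda$. At a point $\xb\in\zb+S$, the new truncated distance is at most $\dist(\xb-\zb,\Xb)$. The minimality of $\Lambda$ therefore gives
\[
\int_{\Omega\cap(\zb+S)}\dist^s(\xb,\Lambda)\,\dd\xb+\beta\,\#[\Lambda\cap(\zb+S^{-r})]\leq\int_S\dist^s(\xb,\Xb)\,\dd\xb+\beta\,\#\Xb'\,.
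\]
Integrate over $\zb\in\Omega-S$, a set of volume $R^d(1+o(1))$. The left side integrates to $|S|\int_\Omega\dist^s(\xb,\Lambda)\,\dd\xb+\beta\,|S^{-r}|\,\#\Lambda$. Dividing by $qR^d$ and using \eqref{limits} gives (i).

(ii) Let $\Yb=(\Lambda+R\,\mathbb Z^d+\xi)\cap S^{+r}$, with $\xi$ uniform in $\Omega$. The nearest point of the periodic set to any $\xb\in S$ belongs to $\Yb$. The two bounds in expectation thus follow from \eqref{limits} for large $R$. For any set $T$, deleting $\Lambda\cap T$ increases the integral in \eqref{penalised} by at most $r^s|T^{+r}\cap\Omega|$, so $\beta\,\#(\Lambda\cap T)\leq r^s|T^{+r}\cap\Omega|$. Summing over the periods gives $\#\Yb\leq r^s|S^{+2r}|/\beta$, and $r^s/\beta\leq Cd\rho$ by \eqref{Q}.
\end{proof}

\subsection{Boundary layers of the level sets of $\varphi$}

Let $K_v=\{V<v\}$, a bounded convex set which is empty for $v\leq0$. On the level $V=v$, Zador's theorem prescribes the point density
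\[
\rho_v=n\,\ee^{-\ma v}/J\,.
\]
Put $q_v=q(\rho_v)$ and $r_v=r(\rho_v)$. From \eqref{Z-J},
\begin{equation}\label{identity}
\varphi_{\max}\,\ee^{-v}\,q_v=Z\,\rho_v/n\qquad\mbox{for all }v\in\RR\,.
\end{equation}
By \eqref{Q} and Lemma~\ref{L:basic}-(ii), $r_v\leq C\sqrt d\,\ml^{-1}\ee^{v/(d+s)}$. We can thus fix $C_0\geq1$ so that, with
\[
\delta=C_0\,d^{3/2}/\ml\,,\qquad b_v=\delta\,\ee^{v/(d+s)}\,,\qquad v^*=(d+s)\log(1/\delta)\,,
\]
we have $64\,d\,r_v\leq b_v$ for all $v$, and $b_v\leq1$ for $v\leq v^*$. Note also that $r_v\leq2r_{v'}$ and $\rho_v\leq\ee\,\rho_{v'}$ whenever $|v-v'|\leq1$. The boundary layer of $K_v$ is
\[
L_v=K_v^{+4r_v}\setminus K_v^{-4r_v}\,.
\]

\begin{lemma}\label{L:layer}
We have $\int_{-\infty}^{v^*}\rho_v\,|L_v|\,\dd v\leq C\,\delta\,n$.
\end{lemma}

\begin{proof}
Let $v\leq v^*$, $b=b_v$ and $a=b/(4d)$, so that $4r_v\leq a/4$. Convexity and Lemma~\ref{L:basic}-(iii) give $(1-a)K_w+\SB_d(a/4)\subset K_{w+b}$ for every $w$. Hence
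\[
K_v^{+4r_v}\subset(1-a)^{-1}K_{v+b}\,,\qquad K_v^{-4r_v}\supset(1-a)K_{v-b}\,.
\]
As $(1-a)^d\geq\ee^{-b}$ and $b\leq1$,
\[
|L_v|\leq\ee^b|K_{v+b}|-\ee^{-b}|K_{v-b}|\leq3b\,|K_{v+1}|+|K_{v+b}\setminus K_{v-b}|\,.
\]
Multiply by $\ee^{-\ma v}$, integrate over $v\leq v^*$, and exchange the integrals in $v$ and $\xb$. Put $\ma'=(d-1)/(d+s)\geq c$, so that $b_v\ee^{-\ma v}=\delta\ee^{-\ma'v}$. A point $\xb$ contributes to the first term only for $v>V(\xb)-1$. It contributes to the second only for $|v-V(\xb)|\leq b_v\leq1$, in which case $b_v\leq2b_{V(\xb)}$. Each contribution is therefore at most $C\delta\,\ee^{-\ma'V(\xb)}$. The total is at most $C\delta J(\ma')$, and $J(\ma')\leq[d/(d-1)]^dJ\leq4J$ by Lemma~\ref{L:basic}-(i).
\end{proof}

\subsection{Lower bounds on the distortion}

\begin{proposition}\label{P:lower}
For all $n\geq1$, $D^*/Z\geq1-C\,(\log d)/d$. If $\delta\leq1/16$, then also $D^*/Z\geq1-C\,\ml^{-2/3}\log\ml$.
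\end{proposition}

\begin{proof}
Fix $\Xb$ with $1\leq\#\Xb\leq n$, a width $\Delta\in(0,1]$ and a cut-off $w>0$. Consider the shells $S_v=K_{v+\Delta}\setminus K_{v-\Delta}$, and define on $\RR^d\times\RR$
\[
\pi(\dd\xb,\dd v)=\frac{\rho_v}{2\Delta n}\,\mathbf 1_{S_v}(\xb)\,\dd\xb\,\dd v\,,\qquad
u(\xb,v)=\frac{\dist^s(\xb,\Xb)}{q_v}\,.
\]
Let $\chi(t)=(\sinh t)/t$. The $\xb$-marginal of $\pi$ has density $\chi(\ma\Delta)\,\ee^{-\ma V}/J$, so $\pi$ has mass $\chi(\ma\Delta)\in[1,2]$. By \eqref{identity}, $\int u\,\dd\pi=\chi(\Delta)\,D_{\mu,s}(\Xb)/Z$. Since $\chi'(t)\leq t$ on $[0,1]$,
\begin{equation}\label{deficit}
\chi(\Delta)\left[1-\frac{D_{\mu,s}(\Xb)}{Z}\right]\leq\int(1-u)\,\dd\pi+\frac sd\,\Delta^2\,.
\end{equation}
By \eqref{tail} with $\theta=1/2$, the region $v>w$ contributes to the integral at most
\begin{equation}\label{pi-tail}
\pi\{v>w\}\leq2^{d+1}\,\ee^{-\ma(w-1)/2}\,.
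\end{equation}

We next bound the contribution of an arbitrary set $E\subset\{v\leq w\}$ with $\pi(E)\leq\theta$. Put $\kappa=\rho_v\,\omega_d\dist^d(\xb,\Xb)$ and $N=(w+\Delta)/(2\Delta)$. For fixed $v$, the set $\{\kappa\leq t\}$ is a union of at most $n$ balls of volume $t/\rho_v$. Also $S_v$ is empty for $v\leq-\Delta$. Thus $\pi\{v\leq w,\,\kappa\leq t\}\leq Nt$. By \eqref{Q}, $u\geq\kappa^{s/d}/\Gamma(1+s/d)$, so $1-u\leq-\log u\leq(C/d)[1+\log_+(1/\kappa)]$. Therefore
\begin{equation}\label{small-set}
\int_E(1-u)\,\dd\pi\leq\frac Cd\left[\theta+\int_0^\infty\min(\theta,N\ee^{-y})\,\dd y\right]\leq\frac{C\theta}{d}\left[2+\log_+\frac N\theta\right].
\end{equation}
The first assertion follows from \eqref{deficit}--\eqref{small-set} with $\Delta=1$, $w=4(d+s)+1$, $E=\{v\leq w\}$ and $\theta=2$.

For the second, take $\Delta=\delta^{1/3}$ and $w=v^*-1$. As $d\geq2$ and $\delta\leq1/16$, \eqref{pi-tail} is at most $C(4\delta)^{d/2}\leq C\delta/d$. For $k=1,2$, let
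\[
E_k=\{(\xb,v):\ v\leq w,\ \xb\in S_v^{-kr_v}\}\,.
\]
Since $S_v\setminus S_v^{-2r_v}\subset L_{v-\Delta}\cup L_{v+\Delta}$, Lemma~\ref{L:layer} gives
\[
\pi(\{v\leq w\}\setminus E_2)\leq C\delta/\Delta=C\Delta^2\,,\qquad\mbox{and so}\qquad\pi(E_2)\geq1-C\Delta^2\,.
\]
Apply Lemma~\ref{L:set}-(i) with $\rho=\rho_v$ and $S=S_v^{-r_v}$, for which $S^{+r_v}\subset S_v$ and $S^{-r_v}=S_v^{-2r_v}$. Multiply by $\rho_v/(2\Delta n)$ and integrate over $v\leq w$. Each point of $\Xb$ belongs to $S_v$ for a set of $v$ of length at most $2\Delta$, so
\[
\int_{E_1}(1-u)\,\dd\pi\leq\frac sd\,[1-\pi(E_2)]\leq\frac{C\Delta^2}{d}\,.
\]
On the remaining set $\{v\leq w\}\setminus E_1$, use \eqref{small-set} with $\theta=C\Delta^2$. As $d\leq\ml$ and $1/\delta\leq\ml$, we have $\log_+(N/\theta)\leq C\log\ml$. The right side of \eqref{deficit} is thus at most $C(\Delta^2/d)\log\ml$, and $\Delta^2/d=C_0^{2/3}\ml^{-2/3}$.
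\end{proof}

\subsection{An upper bound for large $\ml$}

\begin{proposition}\label{P:upper}
There is a constant $\delta_0\in(0,1/16]$, depending only on $s$, such that $D^*/Z\leq1+C\,\ml^{-2/3}$ whenever $\delta\leq\delta_0$.
\end{proposition}

\begin{proof}
Put $\Delta=\delta^{1/3}$. For small enough $\delta$, we first construct a set with at most $n(1+C_1\Delta^2)$ points and distortion at most $Z(1+C\Delta^2/d)$.

\emph{Shells.} Let $v_j=t+j\Delta$ for $0\leq j\leq j^*$, where $j^*$ is the last index with $v_j\leq v^*$. By Lemma~\ref{L:layer} and averaging, we can choose $t\in(-\Delta,0]$ so that
\begin{equation}\label{offset}
\sum_{j=0}^{j^*}\rho_{v_j}|L_{v_j}|\leq C\delta n/\Delta=C\Delta^2n\,.
\end{equation}
The shells $S_j=K_{v_{j+1}}\setminus K_{v_j}$, $j<j^*$, cover $K_{v^*-1}$; we discard those of zero volume. Choose $w_j\in[v_j,v_{j+1}]$ so that $\rho_{w_j}$ is the average of $\rho_{V(\xb)}$ over $S_j$. Then $\sum_j\rho_{w_j}|S_j|\leq n$.

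On $S_j$, the ratio $y=\rho_{V(\xb)}/\rho_{w_j}$ lies in $[\ee^{-\Delta},\ee^\Delta]$ and has average one. By Taylor's formula, $y^{1+s/d}$ has average at most $1+C\Delta^2/d$. By \eqref{identity}, $\varphi(\xb)\,q_{w_j}=(Z/n)\,\rho_{w_j}\,y^{1+s/d}$. Hence
\begin{equation}\label{shell-distortion}
\sum_jq_{w_j}\,\mu(S_j)\leq Z\,(1+C\Delta^2/d)\,.
\end{equation}

\emph{Pieces.} Fix $j$ and write $r=r_{w_j}$. Cut $S_j$ into finitely many pieces $P$ with a cubic grid of side $\ell=dr/\Delta^2$. If the grid is shifted uniformly at random, a given point is within distance $r$ of at most $(1+2r/\ell)^d\leq\ee^{2\Delta^2}$ cubes on average. For some shift, therefore,
\[
\sum_{P\subset S_j}|P^{+r}|\leq\ee^{2\Delta^2}|S_j^{+r}|\leq\ee^{2\Delta^2}\left(|S_j|+|L_{v_j}|+|L_{v_{j+1}}|\right).
\]
Apply Lemma~\ref{L:set}-(ii) to each piece, with $\rho=\rho_{w_j}$ and $\eta=\Delta^2/d$. Summing over all pieces of all shells and using \eqref{offset} and \eqref{shell-distortion}, the resulting sets $\Yb_P$ satisfy
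\begin{equation}\label{means}
\begin{split}
\sum_P\Ex\{\#\Yb_P\}&\leq n\,(1+C\Delta^2)\,,\\
\sum_P\Ex\Big\{\int_P\dist^s(\xb,\Yb_P)\,\mu(\dd\xb)\Big\}&\leq Z\,(1+C\Delta^2/d)\,.
\end{split}
\end{equation}
Moreover $\rho r^d=(8s)^d/\omega_d$ and $n\geq\ml^d$. As $d\geq2$, for small $\delta$ we always have
\begin{equation}\label{grain}
\#\Yb_P\leq Cd\rho\,(\ell+4r)^d\leq(Cd^{3/2}/\Delta^2)^d\leq n\,(C\Delta)^d\leq C\Delta^2n\,.
\end{equation}

\emph{Removing the randomness.} For each value $k$ that $\#\Yb_P$ takes with probability $p_{P,k}>0$, select a $k$-point set whose distortion $g_{P,k}$ on $P$ is at most the corresponding conditional expectation. Minimise $\sum p'_{P,k}\,g_{P,k}$ over $p'\geq0$, subject to
\[
\sum_kp'_{P,k}=1\ \mbox{ for each }P\,,\qquad\sum_{P,k}k\,p'_{P,k}=\sum_{P,k}k\,p_{P,k}\,.
\]
At an optimal vertex of this linear programme, the number of nonzero coordinates is at most the number of pieces plus one. So a single set is selected for every piece, except possibly one piece for which two are selected. For that piece, keep the set with smaller distortion. The distortion bound in \eqref{means} is preserved, and by \eqref{grain} the number of points increases by at most $C\Delta^2n$.

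\emph{The tail.} Let $\theta=1/(4+2s)$, so that $(1-\theta)^2(d+s)\geq s+d/2$. Add the grid $\Fb=\Fb_{s/\theta}$, which has at most $n\ml^{-d}\leq\Delta^2n$ points. By H\"older's inequality, Lemma~\ref{L:grid} and \eqref{tail},
\[
\int_{\{V\geq v^*-1\}}\dist^s(\xb,\Fb)\,\mu(\dd\xb)\leq Cd^{s/2}\,\mu\{V\geq v^*-1\}^{1-\theta}\leq Cd^{s/2}\,\theta^{-d}\,\delta^{s+d/2}\,.
\]
By \eqref{Z-lower} and the definition of $\delta$, this is at most $CZ\,d^{3s/2}(\delta/\theta^2)^{d/2}$. For $\delta\leq\theta^2/4$ it is therefore at most $CZ\delta/d$. The construction is complete.

Finally, apply the construction with $n'=\lfloor n/(1+2C_1\Delta^2)\rfloor$ in place of $n$. Since $1/n\leq\Delta^2$, for small $\delta$ we have $n'\geq n(1-C\Delta^2)\geq n/2$. The parameters $\delta$ and $\Delta^2$ are then multiplied by at most two. The set obtained has at most $n$ points, and its distortion is at most
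\[
Z\,(n/n')^{s/d}\,(1+C\Delta^2/d)\leq Z\,(1+C\Delta^2/d)\leq Z\,(1+C\ml^{-2/3})\,.\qedhere
\]
\end{proof}

\section{Zador's theorem for $n$ growing with $d$}\label{S:main}

\begin{theorem}\label{T:main}
For every $s\geq1$ there is a constant $C$ with the following property. Let $\mu$ be a log-concave probability measure with a density on $\RR^d$, $d\geq2$. Let $n$ be such that the resolution $\ml$ of Definition~\ref{D:resolution} is at least one, which holds for all $n$ if $\mu$ is isotropic. Then, with $m=\max\{d,\ml^{2/3}\}$,
\[
-\,C\,\frac{\log m}{m}\ \leq\ \frac{D^*_{\mu,s}(n)}{Z_{\mu,s}(n)}-1\ \leq\ C\left(\frac1\ml+\frac1m\right).
\]
In particular,
\[
\left|\frac{D^*_{\mu,s}(n)}{Z_{\mu,s}(n)}-1\right|\leq C\,\ml^{-2/3}\log(2\ml)\,.
\]
\end{theorem}

\begin{proof}
If $\delta\leq\delta_0$, then $m=\ml^{2/3}$ and the bounds are those of Propositions~\ref{P:lower} and~\ref{P:upper}.

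If $\delta>\delta_0$, then $\ml\leq Cd^{3/2}$ and $d\leq m\leq Cd$. The lower bound is the first assertion of Proposition~\ref{P:lower}. When $\ml\geq\gamma$ and $d\geq2s$, the upper bound follows from Proposition~\ref{P:random}, since $\ml^s\ee^{-d}\leq C/d$. In the remaining cases $\ml\leq C$. The grid $\Fb_{2s}$ has at most $n$ points, so \eqref{Z-lower} gives $D^*\leq Cd^{s/2}\leq CZ$, which suffices.

The last assertion holds because $t\mapsto\log(\ee t)/t$ decreases on $[1,\infty)$.
\end{proof}

Let $\mathcal E_s(d,n)$ be the supremum of $|D^*_{\mu,s}(n)/Z_{\mu,s}(n)-1|$ over all isotropic log-concave $\mu$ on $\RR^d$. We can now describe it in each of the growth regimes of \cite{PZ2026a}.

\begin{corollary}\label{C:regimes}
Let $s\geq2$.\\
(i) If $n^{1/d}\leq c\,d/\log d$, then $c\,n^{-1/d}\leq\mathcal E_s(d,n)\leq C\,n^{-1/d}$.\\
(ii) If $d\to\infty$ and $n=n(d)$, then $\mathcal E_s(d,n)\to0$ if and only if $n^{1/d}\to\infty$.
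\end{corollary}

\begin{proof}
In the range (i), Theorem~\ref{T:main} gives the upper bound, and Proposition~\ref{P:cube} gives the lower bound if $c$ is small enough. In (ii), sufficiency follows from Theorem~\ref{T:main}. If $n^{1/d}$ stays bounded along a subsequence, (i) shows that $\mathcal E_s(d,n)$ does not tend to zero.
\end{proof}

\begin{remark}
The term $(\log d)/d$ in the lower bound cannot be reduced for all $n$ either. For $\mu=\SN(0,\Ib_d)$, $s=2$ and $n=1$, we have $D^*=d$. On the other hand, \eqref{Z-entropy} and Stirling's formula give $Z\geq d+\log d-C$.
\fin
\end{remark}

\section{Conclusions}\label{S:conclusion}

For log-concave distributions, the accuracy of Zador's formula is controlled by a single number, the resolution $\ml$, which equals $n^{1/d}$ in the isotropic case. Any super-exponential growth of $n$, however slow, makes the formula asymptotically exact for all isotropic log-concave distributions at once. For $s\geq2$, exponential growth is not enough even for the hypercube. Propositions~\ref{P:random} and~\ref{P:lower} also give a simple construction: when $\ml$ is at most polynomial in $d$, sampling from a slightly smoothed version of $\mu$ and adding a coarse grid is optimal up to a factor $1+\SO(1/\ml+(\log d)/d)$.

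The constants have not been optimised. The exponent $2/3$, which matters only when $\ml$ exceeds $d^{3/2}$, comes from balancing the width of the shells against their boundary layers, and we do not claim that it is best possible. Finally, the results concern the optimal distortion. A dimension-free form of the other part of Zador's theorem, on the empirical distribution of the optimal points, is not addressed here.

\end{document}
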